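\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\blkd}{BlkDiag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\y}{\bm{y}}

\begin{document}

\title{A Short Convergence Proof for Non-Smooth Distributed Spatial Filtering in Wireless Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor network that cannot afford to stream raw signals to a fusion center can still compute optimal spatial filters with the non-smooth Distributed Adaptive Signal Fusion (NS-DASF) algorithm. A theorem of Hovine and Bertrand states that its iterates approach the set of stationary points of the centralized problem. We give a much shorter proof of this theorem. Once the compression matrices are orthonormalized, one passage to the limit shows that no accumulation point can be improved by changing the filter of a single node. Stationarity is then Fermat's rule, applied node by node. The argument treats all topologies together and allows the filters to lose rank. It does not use the constraint qualification of the original theorem, which removes the associated bound on the number of constraints. An example shows that the conclusion can fail if the nodes are merely required to update infinitely often.
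\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} sensor networks spend much of their energy on communication, so it pays to process signals close to where they are recorded. This is difficult for spatial filtering, because the best way to combine the channels depends on correlations between different nodes.

The Distributed Adaptive Signal Fusion (DASF) algorithm \cite{dasf1} meets this difficulty by using the current filter to compress the signals. The nodes take turns solving a small copy of the centralized problem, built from compressed data. Its non-smooth version, NS-DASF \cite{hb,icassp}, admits regularizers such as the $\ell_1$ norm, which can switch off uninformative nodes.

Existing convergence results differ in how the local problems are solved. For exact solvers, smooth problems are treated in \cite{dasf2}, and non-smooth problems in fully-connected networks in \cite{icassp}. Both assume that the solution set depends continuously on the data. For inexact solvers, \cite{inexact} avoids that assumption by imposing a sufficient decrease condition, which an exact solver need not satisfy. Our subject is the main theorem of Hovine and Bertrand \cite{hb}, which covers exact solvers, non-smooth costs and arbitrary topologies. Its proof, the only one we know of, consists of four lemmas and five propositions, with further steps in a supplement. It shows that accumulation points are fixed points of certain set-valued maps. It then splits the normal cones of the local feasible sets, which requires a constraint qualification.

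We make three contributions. First, we reprove the theorem without value functions, fixed points or normal cones of intersections. We take limits of the \emph{orthonormalized} compression matrices, and we restrict to one node \emph{before} differentiating. Second, the same proof shows that the constraint qualification is unnecessary. Third, we show that the cyclic update order can be relaxed to any order with bounded waiting times, but not to an arbitrary one.

Several ingredients are borrowed. Following a round of iterates to the limit, and deducing stationarity from blockwise minimality, is the classical route for block coordinate descent \cite{tseng,grippo,bsum}. Non-convex product constraints are treated in \cite{peng}, which also suggests assuming uniqueness only up to a symmetry. Carrying a column space through a round is the idea of \cite[Prop.~2]{hb}. The limit inequality \eqref{eq:floor} below is the elementary step behind Berge's maximum theorem \cite{berge} and \cite[Lemma~2]{hb}. Describing moving search spaces by their projectors is familiar from alternating least squares \cite{als}. None of these results is invoked in the proof, which quotes only two textbook facts about normal cones.

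Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:conv} contains the entire proof. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:disc} compares the two analyses.

\section{Problem Statement}
\label{sec:problem}

The setting is that of \cite{hb}. Node $k\in\mc K=\{1,\dots,K\}$ observes an $M_k$-channel signal $\y_k$ and holds a block $X_k\in\R^{M_k\times Q}$ of the filter $X\in\R^{M\times Q}$, where $M=\sum_kM_k$. With $\y$ the stacked signal, the network seeks to solve
\begin{equation}
\label{eq:problem}
\begin{aligned}
\min_X\;&\varphi(X^\top\y,X^\top B)+\textstyle\sum_k\gamma_k(X_k^\top A_k)\\
\text{s.t. }&\eta_j(X_k^\top\y_k,X_k^\top D_{j,k})\le0,\quad j\in\mc J_I^k,\ k\in\mc K,\\
&\eta_j(X_k^\top\y_k,X_k^\top D_{j,k})=0,\quad j\in\mc J_E^k,\ k\in\mc K.
\end{aligned}
\end{equation}
The signal $\y$ and the matrices $A_k$, $B$ and $D_{j,k}$ are the \emph{data}. The functions $\varphi$ and $\eta_j$ are smooth, and the $\gamma_k$ are convex and real-valued. The signal enters through its statistics, which are taken to be constant in time and exactly known, as in \cite{hb}.

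We abbreviate \eqref{eq:problem} as the minimization of
\[
L(X)=f(X)+g(X),\qquad g(X)=\textstyle\sum_kg_k(X_k),
\]
over $\mc X=\mc X_1\times\dots\times\mc X_K$. Here $f$ is continuously differentiable, each $g_k$ is finite and convex, and each $\mc X_k$ is closed. A point $X\in\mc X$ is \emph{stationary} if
\begin{equation}
\label{eq:stat}
0\in\nabla f(X)+\partial g(X)+N_{\mc X}(X),
\end{equation}
where $\partial g$ is the convex subdifferential and $N_{\mc X}$ is the normal cone of \cite[Def.~6.3]{rw}.

\section{The Non-Smooth DASF Algorithm}
\label{sec:alg}

Iteration $i$ uses an \emph{updating node} $q$ and a spanning tree rooted at $q$. Deleting $q$ splits the tree into \emph{branches} $\mc B_1,\dots,\mc B_m$. The iteration has three steps.

\paragraph*{(i) Data Aggregation} From each branch, node $q$ receives the fused signal $\sum_{k\in\mc B_b}(X_k^i)^\top\y_k$. It also receives the compressed matrices and statistics needed to evaluate the cost and the constraints.

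\paragraph*{(ii) Local Solution} Node $q$ selects any minimizer of $L$ among the filters $U\in\mc X$ of the form
\begin{equation}
\label{eq:param}
U_q=V_0,\qquad U_k=X_k^iV_b\quad(k\in\mc B_b),
\end{equation}
where $V_0\in\R^{M_q\times Q}$ and $V_1,\dots,V_m\in\R^{Q\times Q}$.

\paragraph*{(iii) Parameters Update} Each $V_b$ is sent to its branch, and the nodes set $X^{i+1}=U$.

This describes Algorithm~3 of \cite{hb}. Algorithm~1 there, for fully-connected networks, is the case in which every branch is one node. The initial point $X^0$ need not be feasible, and the trees may change from round to round.

Both algorithms visit the nodes cyclically. We only require the order to be \emph{essentially cyclic}: for some $H$, every node updates at least once in any $H$ consecutive iterations.

\section{Convergence and Optimality}
\label{sec:conv}

\subsection{Relationship between Local and Global Problems}

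Fix a rooted tree. A \emph{compressor} for this tree is a matrix which, when its rows are listed in the order $q,\mc B_1,\dots,\mc B_m$, has the form
\begin{equation}
\label{eq:comp}
C=\blkd(I_{M_q},W_1,\dots,W_m),
\end{equation}
where $W_b$ has $Q$ columns and one row for each channel of $\mc B_b$. Its \emph{local problem} is
\[
\mathbb P(C):\qquad\min_V\;L(CV)\quad\text{s.t.}\quad CV\in\mc X.
\]
Since $(CV)^\top\y=V^\top(C^\top\y)$, and likewise for the other data, this is problem \eqref{eq:problem} with data compressed by $C$. As in \cite[Sec.~III-B]{hb}, a branch counts as one node, carrying the constraints of all its members. The feasible and the optimal filters $U=CV$ of $\mathbb P(C)$ form the sets
\begin{align*}
\mc R(C)&=\{U\in\mc X:\range U\subseteq\range C\},\\
F(C)&=\argmin_{U\in\mc R(C)}L(U).
\end{align*}
By \eqref{eq:param}, iteration $i$ picks $X^{i+1}\in F(C)$, where $W_b$ stacks the blocks $X_k^i$ with $k\in\mc B_b$. For this compressor, $\range X^i\subseteq\range C$, as one sees by taking $V_0=X_q^i$ and $V_b=I_Q$.

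\subsection{Notation and Proof Outline}

The sets $\mc R(C)$ and $F(C)$ depend only on $\range C$. For the analysis, we may therefore replace each $W_b$ by an orthonormal basis of its range, padded with zero columns. Let $C^i$ be the compressor of iteration $i$ after this replacement. Its nonzero columns are orthonormal. Hence the $C^i$ are bounded, $C^i(C^i)^\top$ is the orthogonal projector onto $\range C^i$, and
\begin{equation}
\label{eq:iter}
\range X^i\subseteq\range C^i,\qquad X^{i+1}\in F(C^i).
\end{equation}

Call $X\in\mc X$ a \emph{blockwise minimizer} if $L(U)\ge L(X)$ for every $U\in\mc X$ that differs from $X$ in only one block. We show that accumulation points are blockwise minimizers, and then that blockwise minimizers are stationary.

\subsection{Subsequential Convergence}

\begin{proposition}[Descent]
\label{prop:descent}
For $i\ge1$, both $X^i$ and $X^{i+1}$ lie in $\mc R(C^i)$, and $L(X^{i+1})\le L(X^i)$.
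\end{proposition}
\begin{proof}
We have $X^i\in F(C^{i-1})\subseteq\mc X$. By \eqref{eq:iter}, $X^i$ thus lies in $\mc R(C^i)$, the set over which $X^{i+1}$ minimizes $L$.
\end{proof}

We use the three assumptions of \cite{hb}. The last two are stated there for the problem with its data left free, and are applied to the local problems, including those with merged branches. We need them only for the problems $\mathbb P(C)$, and state only the part that we use.

\begin{assumption}[Compactness]
\label{ass:compact}
The sublevel sets $\{X\in\mc X:L(X)\le c\}$ are compact.
\end{assumption}

\begin{assumption}[Similar solutions]
\label{ass:similar}
For every compressor $C$, all filters in $F(C)$ have the same range.
\end{assumption}

In \cite{hb}, any two solutions $V,V'$ of a problem are required to have the same range. Then so do $CV$ and $CV'$.

\begin{assumption}[Lower semicontinuity]
\label{ass:lsc}
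Let $C_n\to C$ be compressors for one tree, and let $CV\in\mc X$. Then there are $V^n\to V$ with $C_nV^n\in\mc X$ for all large $n$.
\end{assumption}

In \cite{hb}, the feasible set is required to be both upper and lower semicontinuous in the data. The data of $\mathbb P(C)$ are linear in $C$, so Assumption~\ref{ass:lsc} is just the definition of lower semicontinuity, written for these data.

\begin{proposition}[Accumulation points]
\label{prop:acc}
Under Assumptions~\ref{ass:compact}--\ref{ass:lsc} and with an essentially cyclic order, every accumulation point $\bar X$ of $(X^i)$ is a blockwise minimizer.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:descent} and Assumption~\ref{ass:compact}, the iterates with $i\ge1$ stay in a compact subset of $\mc X$, and $L(X^i)$ decreases to a finite limit $\ell$. Every accumulation point is thus feasible and has cost $\ell$.

There are finitely many rooted trees, and the $X^i$ and $C^i$ are bounded. We can therefore choose a subsequence of indices $i$ along which, for each $t=0,\dots,H$, iteration $i+t$ always uses the same rooted tree and
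\[
X^{i+t}\to\bar X^t,\qquad C^{i+t}\to\bar C^t,\qquad\text{with }\bar X^0=\bar X.
\]
Each $\bar C^t$ is a compressor for the corresponding tree.

Fix $t<H$. We claim that
\begin{equation}
\label{eq:floor}
L(U)\ge\ell\quad\text{for all }U\in\mc R(\bar C^t).
\end{equation}
Write $U=\bar C^tV$. Assumption~\ref{ass:lsc} gives $V^i\to V$ with $C^{i+t}V^i\in\mc X$. These filters compete with $X^{i+t+1}$ at iteration $i+t$, so $L(C^{i+t}V^i)\ge L(X^{i+t+1})\ge\ell$. Letting $i\to\infty$ proves \eqref{eq:floor}.

By Proposition~\ref{prop:descent}, the projector $C^{i+t}(C^{i+t})^\top$ fixes $X^{i+t}$ and $X^{i+t+1}$. In the limit, $\bar C^t(\bar C^t)^\top$ fixes $\bar X^t$ and $\bar X^{t+1}$, so both lie in $\mc R(\bar C^t)$. Both have cost $\ell$, so both lie in $F(\bar C^t)$ by \eqref{eq:floor}. By Assumption~\ref{ass:similar}, they have the same range. As this holds for every $t<H$,
\begin{equation}
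\label{eq:range}
\range\bar X=\range\bar X^t\subseteq\range\bar C^t\qquad(0\le t<H).
\end{equation}

Now let $U\in\mc X$ differ from $\bar X$ only in block $q$, and choose $t<H$ whose tree has root $q$. The identity block in \eqref{eq:comp} gives $\range(U-\bar X)\subseteq\range\bar C^t$. Together with \eqref{eq:range}, this puts $U$ in $\mc R(\bar C^t)$. Hence $L(U)\ge\ell=L(\bar X)$ by \eqref{eq:floor}.
\end{proof}

\subsection{Optimality of Blockwise Minimizers}

We use two standard facts.
\begin{enumerate}
\item \emph{Fermat's rule.} Let $\phi$ be continuously differentiable, $\chi$ finite and convex, and $\mc Z$ closed. If $Z$ minimizes $\phi+\chi$ over $\mc Z$, then $0\in\nabla\phi(Z)+\partial\chi(Z)+N_{\mc Z}(Z)$.\footnote{This is \cite[Thm.~8.15]{rw}, with the subdifferential of $\phi+\chi$ given by \cite[8.8 and 8.12]{rw}. The condition on horizon subgradients in that theorem holds for every closed $\mc Z$, because $\phi+\chi$ is locally Lipschitz \cite[Thm.~9.13]{rw}.}
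\item The normal cone to a product of closed sets is the product of their normal cones \cite[Prop.~6.41]{rw}.
\end{enumerate}

\begin{proposition}[Optimality]
\label{prop:opt}
Every blockwise minimizer $X$ is stationary.
\end{proposition}
\begin{proof}
With the other blocks held fixed, $X_k$ minimizes $f+g_k$ over $\mc X_k$. Fermat's rule gives $G_k\in\partial g_k(X_k)$ and $Y_k\in N_{\mc X_k}(X_k)$ with $\nabla_kf(X)+G_k+Y_k=0$. Stack these blocks into matrices $G$ and $Y$. Summing the subgradient inequalities gives $G\in\partial g(X)$, and the second fact gives $Y\in N_{\mc X}(X)$. This is \eqref{eq:stat}.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Convergence and optimality]
\label{thm:main}
Let $(X^i)$ be generated by NS-DASF on any connected network, with a cyclic or essentially cyclic order. Under Assumptions~\ref{ass:compact}--\ref{ass:lsc}, the distance from $X^i$ to the set of stationary points of \eqref{eq:problem} tends to zero.
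\end{theorem}
\begin{proof}
Otherwise, some subsequence stays at least a fixed distance $\delta>0$ from every stationary point. It is bounded by Proposition~\ref{prop:descent} and Assumption~\ref{ass:compact}, so it has an accumulation point. That point is stationary by Propositions~\ref{prop:acc} and~\ref{prop:opt}, a contradiction.
\end{proof}

\begin{remark}[Constraint qualification]
\label{rem:cq}
The theorem of \cite{hb} has the same conclusion and one more hypothesis. Write $h_j(X_k)$ for the constraint functions of node $k$. At each accumulation point and in each branch, the matrices $X_k^\top\nabla h_j(X_k)$ of the equality and active inequality constraints must be linearly independent. A branch can then have at most $Q^2$ such constraints. Theorem~\ref{thm:main} has no such limit. If one wants \eqref{eq:stat} in terms of Lagrange multipliers, it suffices that these gradients $\nabla h_j(X_k)$ be independent within each node \cite[Thm.~6.14]{rw}. The hypothesis of \cite{hb} implies this, since any linear relation survives multiplication by $X_k^\top$.
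\end{remark}

\begin{remark}[Loss of rank]
\label{rem:rank}
The proof in \cite{hb} passes to the local problem built from the limiting filter. It relies on Lemma~1 there, by which the set of feasible filters of a local problem is continuous in the current filter. This can fail when a block loses rank, even without constraints. For two single-channel nodes with $Q=1$ and $q=1$, the set is $\R^2$ at $X=(1,\varepsilon)^\top$ with $\varepsilon\ne0$, but only $\R\times\{0\}$ at $\varepsilon=0$. Orthonormal columns cannot vanish in the limit, so our argument needs no rank condition. When the branch blocks of $\bar X^t$ have full column rank, the two limit problems have the same feasible filters.
\end{remark}

\section{Examples}
\label{sec:ex}

The examples show the reach of Theorem~\ref{thm:main} and play no part in its proof.

\subsection{Sparse Wiener Filtering}

Consider the following problem from \cite[Sec.~II-B]{hb}, with a target signal $\bm d$, a positive definite $\E\{\y\y^\top\}$ and power budgets $P_k>0$:
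\begin{align*}
\min_X\;&\E\|X^\top\y-\bm d\|^2+\textstyle\sum_k\|X_k\|_F\\
\text{s.t. }&\pi_k(X)\triangleq\E\|X_k^\top\y_k\|^2\le P_k,\quad k\in\mc K.
\end{align*}
The cost is strongly convex and each $\mc R(C)$ is convex, which gives Assumptions~\ref{ass:compact} and~\ref{ass:similar}. For Assumption~\ref{ass:lsc}, take $V^n=V/\sqrt{s_n}$ with
\[
s_n=\max\{1,\ \max_k\pi_k(C_nV)/P_k\}\to1.
\]
The only stationary point is the optimal filter, so NS-DASF converges to it on every connected network. This holds even if some optimal blocks are zero, and however many budgets are exhausted. For $Q=1$, two exhausted budgets in one branch already violate the qualification of Remark~\ref{rem:cq}.

\subsection{Unbounded Waiting Times}

The theorem of \cite{hb} concerns the cyclic algorithms, but the discussion in \cite[Sec.~IV-B]{hb} asks only that each node update infinitely often. That weaker condition is not sufficient.

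\begin{proposition}[Update order]
\label{prop:order}
There is an instance of \eqref{eq:problem} on a fully-connected network, satisfying Assumptions~\ref{ass:compact}--\ref{ass:lsc} and the qualification of Remark~\ref{rem:cq}, for which some run of NS-DASF updates every node infinitely often and has a non-stationary accumulation point.
\end{proposition}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

\section{Discussion}
\label{sec:disc}

Two changes account for the shorter proof. Taking limits of orthonormalized compressors reduces the set-valued analysis of \cite[Lemmas~1--3]{hb} to one inequality and one matrix identity. Freezing the other nodes before applying Fermat's rule removes the subspace constraint from the optimality conditions. The normal cone calculus, the constraint qualification and the separate treatment of trees \cite[Lemma~4, Props.~4 and~5]{hb} then have no role to play. As in \cite{hb}, the result concerns exact local solutions and exact statistics, and it gives convergence to a set rather than to a single point.

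\appendix[Proof of Proposition~\ref{prop:order}]

The iterates will circle a square, in the spirit of the examples of Powell \cite{powell} and of Bolte and Pauwels \cite{bolte}. One node will update only at moments when it has nothing to gain.

\emph{The instance.} Take $K=5$, $Q=1$, $M_k=2$ and $g=0$. Node $k$ has the single constraint $X_k^\top e_1=1$. Let $B=\blkd(e_2,\dots,e_2)$, so that $X^\top B=(x_1,x_2,u_1,u_2,z)$ lists the free entries of the five blocks.

Choose a smooth convex $\psi$ that is zero on $(-\infty,1]$ and positive elsewhere. Choose a smooth $\beta$ that is zero on $[0,\infty)$ and positive elsewhere, with $|\beta|,|\beta''|\le1$. Put
\begin{align*}
p(x_1,x_2)={}&\psi(x_2)e^{-x_1}+\psi(x_1)e^{x_2}\\
&+\psi(-x_2)e^{x_1}+\psi(-x_1)e^{-x_2},\\
\varphi={}&p(x_1,x_2)+(x_1-u_1)^2+(x_2-u_2)^2\\
&+z^2+\beta(x_1)\sin z.
\end{align*}
The function $p$ is convex in each variable and is invariant under the quarter turn $(x_1,x_2)\mapsto(-x_2,x_1)$.

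\emph{The hypotheses.} Separating the cases $x_2\ge-2$ and $x_2<-2$ gives $p\ge\min\{\psi(x_1)e^{-2},\psi(2)e^{x_1}\}$, which tends to infinity as $x_1\to+\infty$. By symmetry $p$ is coercive, and hence so is $\varphi$. This is Assumption~\ref{ass:compact}.

A local problem is infeasible if some $W_b^\top e_1$ is zero. Otherwise its constraints read $V_0^\top e_1=1$ and $V_b=1/(W_b^\top e_1)$, which gives Assumption~\ref{ass:lsc}. Only the second entry of $V_0$ remains free. The second derivative of $\varphi$ in each variable is at least $1$, so the local solution is unique, which gives Assumption~\ref{ass:similar}. In particular, an iteration minimizes $\varphi$ in the variable of the updating node and leaves the other variables unchanged. The qualification holds because each branch has the single compressed gradient $X_k^\top e_1=1$.

\emph{The order.} Start from a feasible point with $x_2>1$ and $z=0$. Updating $u_1$ sets $u_1=x_1$. Updating $x_1$ next produces the value $x_1^+$ satisfying
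\[
x_1^+=x_1-\tfrac12\,\partial_1p(x_1^+,x_2).
\]
If $x_1^+\le1$, then $\partial_1p(x_1^+,x_2)\le-\psi(x_2)/e$, so $x_1$ has grown by at least $\psi(x_2)/(2e)>0$. Finitely many such pairs of updates therefore lead to $x_1>1$. At that moment, update $z$. It stays at $0$, because $\beta(x_1)=0$.

By the quarter-turn symmetry, alternating $u_2$ and $x_2$ now leads to $x_2<-1$. Alternating $u_1$ and $x_1$ then leads to $x_1<-1$, and alternating $u_2$ and $x_2$ leads back to $x_2>1$. Repeat these four phases forever. Every node updates infinitely often, and $z=0$ throughout.

The iterates that end the third phase are bounded, so they have an accumulation point with $x_1\le-1$ and $z=0$. There $\partial\varphi/\partial z=\beta(x_1)>0$. Since $z$ is unconstrained, this point is not stationary. \hfill$\square$

\begin{thebibliography}{14}

\bibitem{dasf1}
C.~A. Musluoglu and A.~Bertrand, ``A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part I: Algorithm derivation,'' \emph{IEEE Trans. Signal Process.}, vol.~71, 2023. arXiv:2208.08867.

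\bibitem{hb}
C.~Hovine and A.~Bertrand, ``A distributed adaptive algorithm for non-smooth spatial filtering problems in wireless sensor networks,'' arXiv:2403.08658, 2024.

\bibitem{icassp}
C.~Hovine and A.~Bertrand, ``A distributed adaptive algorithm for non-smooth spatial filtering problems,'' in \emph{Proc. IEEE ICASSP}, 2023. arXiv:2210.15243.

\bibitem{dasf2}
C.~A. Musluoglu, C.~Hovine, and A.~Bertrand, ``A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part II: Convergence properties,'' \emph{IEEE Trans. Signal Process.}, vol.~71, 2023. arXiv:2208.09088.

\bibitem{inexact}
C.~Hovine and A.~Bertrand, ``Distributed adaptive spatial filtering with inexact local solvers,'' arXiv:2405.03277, 2024.

\bibitem{tseng}
P.~Tseng, ``Convergence of a block coordinate descent method for nondifferentiable minimization,'' \emph{J. Optim. Theory Appl.}, vol.~109, pp. 475--494, 2001.

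\bibitem{grippo}
L.~Grippo and M.~Sciandrone, ``On the convergence of the block nonlinear Gauss--Seidel method under convex constraints,'' \emph{Oper. Res. Lett.}, vol.~26, pp. 127--136, 2000.

\bibitem{bsum}
M.~Razaviyayn, M.~Hong, and Z.-Q. Luo, ``A unified convergence analysis of block successive minimization methods for nonsmooth optimization,'' \emph{SIAM J. Optim.}, vol.~23, 2013. arXiv:1209.2385.

\bibitem{peng}
L.~Peng and R.~Vidal, ``Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples,'' arXiv:2305.14744, 2023.

\bibitem{berge}
C.~Berge, \emph{Topological Spaces}. Oliver and Boyd, 1963.

\bibitem{als}
I.~Oseledets, M.~Rakhuba, and A.~Uschmajew, ``Alternating least squares as moving subspace correction,'' \emph{SIAM J. Numer. Anal.}, vol.~56, 2018. arXiv:1709.07286.

\bibitem{rw}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

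\bibitem{powell}
M.~J.~D. Powell, ``On search directions for minimization algorithms,'' \emph{Math. Program.}, vol.~4, pp. 193--201, 1973.

\bibitem{bolte}
J.~Bolte and E.~Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' arXiv:2001.07999, 2020.

\end{thebibliography}

\end{document}
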